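# The likelihood ratio test of independence in a multivariate Poisson model of arbitrary dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the likelihood ratio test for the absence of a common component in $m$ Poisson counts, based on $n$ observations. For fixed $m$, the null limit is Chernoff's law $\frac12\chi^2_0+\frac12\chi^2_1$. We find the null distribution uniformly over all $m$, for means in a compact subset of $(0,\infty)$. As $m$ crosses a window of order $\log n$, it runs through a one-parameter family of laws. We determine these laws exactly, in terms of the smallest zero of Kummer's function. They are also the null limits in two-component mixtures with infinite Fisher information and tail index between one and two.

Every law in the family is shown to be a convolution factor of Chernoff's law. Hence the classical critical value keeps its asymptotic level in every dimension, although the classical limit fails. No Bartlett factor restores that limit.

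## 1 Introduction

A likelihood ratio test is usually calibrated by the limit law of $Q_n$, twice the logarithm of the ratio of maximized likelihoods. When the null hypothesis places one parameter at the end of its range, this law is $\frac12\chi_0^2+\frac12\chi_1^2$, where $\chi_0^2$ is the point mass at zero (Chernoff, 1954; Self and Liang, 1987). The derivation requires an asymptotically normal score and an asymptotically quadratic log likelihood. So does its refinement by Bartlett correction.

We consider the model $Y_j=U+X_j$, $j=1,\dots,m$, in which $U,X_1,\dots,X_m$ are independent Poisson variables with means $\lambda,\mu_1,\dots,\mu_m$ (Karlis, 2003). The hypothesis of independence is $\lambda=0$. Larsson (2021) derived a Bartlett correction for this test. In his simulations it was useful for $m=2$ but not in higher dimensions, and the probability of a positive estimate of $\lambda$ moved away from $1/2$ already for $m=3$. He suggested bringing this probability into the correction, or making the correction nonlinear. This raises the question of what the null distribution is when $m$ is not small, and whether the test can still be trusted.

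We show that, uniformly in $m$, the statistic $Q_n$ is close in law to a variable $T_\alpha$, where $\alpha\in[1,2]$ is an explicit function of $n$ and the means. Its Laplace transform is
$$
Ee^{-cT_\alpha/2}=\frac{c}{\alpha\, b_\alpha(c)},\qquad c>0, \tag{1}
$$
where $b_\alpha(c)$ is the smallest positive zero of $b\mapsto{}_1F_1(-\alpha;c;b)$. Here $T_2$ has Chernoff's law and $T_1=0$. We then prove that $T_2$ is distributed as $T_\alpha$ plus an independent nonnegative variable. The usual test is therefore asymptotically valid with no restriction on the dimension.

The closest earlier work is that of Battey, McCullagh and Xiang (2024) on mixtures of two known distributions. When the density ratio is attracted to a stable law of index $\alpha$, they show that the estimated weight is positive with limiting probability $1-1/\alpha$. For $\alpha=1$ they also find the limit of the statistic given this event. To our knowledge, neither the law for $1<\alpha<2$ nor its domination by Chernoff's law was known. For such mixtures, Li, Chen and Marriott (2009) avoid infinite information by changing the test. The finite sample bound $P(Q_n\ge q)\le e^{-q/2}$ is also available there (see Zhu and Duchi, 2026), but it gives only $0.26$ at the usual 5% point.

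The two ends of our window correspond to the two critical points for sums of random exponentials and products (Ben Arous, Bogachev and Molchanov, 2005; Cranston and Molchanov, 2005). Non-Gaussian limits of likelihood ratios against a specified sparse alternative go back to Ingster (1997). For Gaussian models, He, Meng, Zeng and Xu (2021) find that the chi square approximation breaks down when the dimension is a power of $n$.

Section 2 derives (1), and section 3 compares $T_\alpha$ with $T_2$. Section 4 treats the Poisson test. Critical values, Bartlett correction and power are the subject of section 5. Section 6 gives examples, including the mixture problem, and section 7 concludes.

## 2 The limit distribution

Fix $1<\alpha<2$ and write
$$
\rho=1-1/\alpha,\qquad k(x)=x-\log(1+x),\qquad d(v)=-v-\log(1-v).
$$
Let $\{x_i\}$ be a Poisson process on $(0,\infty)$ with intensity $\alpha x^{-1-\alpha}dx$. Let $\zeta$ be its compensated sum, which is a centred stable variable. The limiting log likelihood ratio will turn out to be
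$$
\ell(\tau)=\tau\zeta-K(\tau),\qquad K(\tau)=\sum_i k(\tau x_i),\qquad \tau\ge0. \tag{2}
$$
Its derivative decreases from $\zeta$ to $\zeta-\sum x_i=-\infty$. Thus $M=\max\ell$ is finite, and it is positive exactly when $\zeta>0$. We define $T_\alpha=2M$ and $\mathcal L_\alpha(c)=Ee^{-cT_\alpha/2}$, with $T_1$ and $T_2$ as in the introduction.

For $c<0$, integration over the descending branch of $\ell$ gives
$$
e^{-cM}=-c\int_0^\infty e^{-c\ell(\tau)}\{-\ell'(\tau)\}^+\,d\tau. \tag{3}
$$
The expectation of (3) involves only one $\tau$ at a time, so we may replace $\ell$ by a Lévy process. Take a Poisson process $\{(r_i,x_i)\}$ with intensity $dr\,\alpha x^{-1-\alpha}dx$. Let $\zeta_r$ be the compensated sum of the $x_i$ with $r_i\le r$, and put
$$
Z_r=\zeta_r-\sum_{r_i\le r}k(x_i),\qquad \xi_r=-\zeta_r+\sum_{r_i\le r}\frac{x_i^2}{1+x_i}.
$$
Multiplying all points by $\tau$ multiplies their intensity by $\tau^\alpha$. Hence $(\ell(\tau),-\tau\ell'(\tau))$ has the law of $(Z_r,\xi_r)$ at $r=\tau^\alpha$, and (3) yields
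$$
\mathcal L_\alpha(c)=-\frac c\alpha\int_0^\infty E\big(e^{-cZ_r}\xi_r^+\big)\frac{dr}{r}. \tag{4}
$$
The process $\xi$ has positive mean, unbounded variation and no positive jumps. The sum $Z_r+\xi_r=\sum_{r_i\le r}d\{x_i/(1+x_i)\}$ is increasing. For $\operatorname{Re}c>-\alpha$ we have $Ee^{-cZ_r-b\xi_r}=e^{r\Psi(c,b)}$, where
$$
\begin{aligned}
\Psi(c,b)&=\int_0^\infty\big\{(1+x)^{-c}e^{bx/(1+x)}-1-(b-c)x\big\}\,\alpha x^{-1-\alpha}dx\\
&=\alpha\,\Gamma(-\alpha)\,\Gamma(c+\alpha)\,\frac{{}_1F_1(-\alpha;c;b)}{\Gamma(c)} .
\end{aligned}\tag{5}
$$
To obtain the second line, substitute $v=x/(1+x)$ in Euler's integral for ${}_1F_1$. For $0<\operatorname{Re}z<c$ this gives
$$
\int_0^\infty x^{z-1}(1+x)^{-c}e^{bx/(1+x)}dx=\frac{\Gamma(z)\Gamma(c-z)}{\Gamma(c)}\,{}_1F_1(z;c;b).
$$
Continuation to $z=-\alpha$ subtracts the first two Taylor terms at $x=0$. Both sides of (5) are analytic in $c$.

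We need two facts about a Lévy process $\xi$ with no positive jumps and nonmonotone paths (Bertoin, 1996, chapter VII, theorem 1 and corollary 3). Let $\theta_y$ be its first passage time above $y$. Let $q>0$, and let $\Phi$ be the positive root of $\log Ee^{\Phi\xi_1}=q$. Then
$$
Ee^{-q\theta_y}=e^{-y\Phi},\qquad r\,P(\theta_y\in dr)\,dy=y\,P(\xi_r\in dy)\,dr\quad(r,y>0).
$$
The second equality is Kendall's identity. Multiplying it by $e^{-qr}/r$ and integrating gives $\int_0^\infty e^{-qr}E(\xi_r^+)\,dr/r=1/\Phi$.

Let $-1<c<0$. Then $q=-\Psi(c,0)>0$, since $(1+x)^{-c}$ is strictly concave. Apply the two facts under the measure with density process $e^{-cZ_r+qr}$, under which $\xi$ is again a Lévy process of the required kind. Writing $b(c)=-\Phi$ and using (4), we get
$$
\Psi\{c,b(c)\}=0,\qquad \alpha\, b(c)\,\mathcal L_\alpha(c)=c,\qquad Ee^{-cZ_{\theta_y}}=e^{y\,b(c)}. \tag{6}
$$
Under the original measure, $\theta_y$ is finite and $\xi_{\theta_y}=y$. By the strong Markov property, $S_y=Z_{\theta_y}+y$ is a subordinator. If $Ee^{-cS_y}=e^{-y\phi(c)}$, the last part of (6) says that
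$$
b(c)=c-\phi(c). \tag{7}
$$
In particular, $\phi$ and $\mathcal L_\alpha$ are finite and analytic for $\operatorname{Re}c>-1$. Defining $b(c)$ by (7), we see that (6) holds in this whole half plane.

For $c>0$, (6) and (7) give $0<b(c)<c$. The function $\Psi(c,\cdot)$ is convex, and $\Psi(c,c)=\log Ee^{-c(Z_1+\xi_1)}<0$. So $b(c)$ is its only zero below $c$. By (5), $b(c)=b_\alpha(c)$, which proves (1).

Next we find the moments. Writing out the series in ${}_1F_1(-\alpha;c;b)=0$ gives, for $c$ near zero and $b=b(c)$,
$$
\mathcal L_\alpha(c)=1-\frac{(\alpha-1)b}{2(c+1)}+\frac{(\alpha-1)(\alpha-2)b^2}{6(c+1)(c+2)}+O(b^3).
$$
Inserting $b=c/\{\alpha\mathcal L_\alpha(c)\}$, we obtain $\mathcal L_\alpha(c)=1-\rho c/2+\rho(5-\rho)c^2/12+O(c^3)$.

For the tail we use theorem III of Delange (1954). Let $A\ge0$ be nondecreasing, and suppose that $\int_0^\infty e^{-zx}A(x)dx$ converges for $\operatorname{Re}z>1$. Suppose that it is analytic at all points of $\operatorname{Re}z=1$ other than $1$, and that near $1$ it equals $(z-1)^{-1/2}g(z)+h(z)$, with $g,h$ analytic and $g(1)\neq0$. Then $A(x)\sim g(1)e^x/\sqrt{\pi x}$.

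On $(-1,0)$ we have $c<\phi(c)\le0$, so $\phi(-1)$ is finite and $b(c)$ is continuous on $\operatorname{Re}c\ge-1$. At a boundary point $c\ne-1$, it is a zero of Kummer's function. Such a zero is nonzero, and hence simple by the differential equation. Therefore $b$ and $\mathcal L_\alpha$ continue analytically across that point.

Near $(c,b)=(-1,0)$, (5) is a nonvanishing multiple of
$$
-(1+c)+\tfrac12\alpha(\alpha-1)b^2+O\big(|1+c|^2+|1+c||b|+|b|^3\big).
$$
Since $\Psi(-1,\cdot)$ is strictly convex with a double zero at $0$, we have $b(-1)=0$. It follows that $b(c)$ is an analytic function of $\sqrt{1+c}$ near $-1$, and that $\mathcal L_\alpha(c)\sim\sqrt{\rho/2}\,(1+c)^{-1/2}$.

Delange's theorem now applies to $A(x)=E(e^{2M};M\le x)$, whose transform is $\mathcal L_\alpha(z-2)/z$. Integration by parts then gives
$$
P(M>x)=\int_{(x,\infty)}e^{-2y}dA(y)\sim\sqrt{\rho/(2\pi x)}\;e^{-x}.
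$$

Finally, $b_1(c)=c$ and $b_2(c)=c+1-\sqrt{c+1}$, so the end points can be checked directly. We have proved the following.

**Theorem 1.** *For $1\le\alpha\le2$, the Laplace transform of $T_\alpha$ is given by (1), and*
$$
ET_\alpha=\rho,\qquad ET_\alpha^2=\tfrac23\rho(5-\rho).
$$
*If $\alpha>1$, then $P(T_\alpha>q)\sim\sqrt{\rho/2}\;P(\chi_1^2>q)$ as $q\to\infty$.*

## 3 Comparison with the classical limit

We now differentiate (1) with respect to $\alpha$. The aim is a positive integral for the derivative of a zero, in the spirit of the formulas of Watson (1944, section 15.6) for Bessel functions and of Elbert and Muldoon (1999) for Hermite functions.

Fix $c>0$ and $1<\alpha<2$, and for the moment let $b$ be a free variable. Put $H(v)=e^{bv}v^{-\alpha}(1-v)^{c+\alpha}$. For a polynomial $g(u,v)$, define
$$
\langle g\rangle=\iint_{0<u<v<1}g(u,v)\,\frac{H(v)}{H(u)}\,\frac{du\,dv}{v(1-v)} .
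$$
The integral converges because
$$
\alpha\Big\{\frac{u(1-v)}{v(1-u)}\Big\}^{\alpha}\frac{1}{v(1-v)} \tag{8}
$$
is a probability density on the triangle. With $w=v-u$, the function $\langle g\rangle$ is entire in $b$ and has derivative $\langle wg\rangle$.

Since $v(1-v)H'(v)/H(v)=bv(1-v)-cv-\alpha$, integration by parts in $v$ gives
$$
\big\langle v(1-v)g_v+\{bv(1-v)-cv-\alpha\}g\big\rangle=-\int_0^1g(u,u)\,du. \tag{9}
$$
In the coordinates $\log\{u/(1-u)\}$ and $\log\{v/(1-v)\}$, the measure $du\,dv/\{v(1-v)\}$ has density $u(1-u)$, and the domain is invariant under a common shift. Integration by parts in that direction has no boundary terms, and gives
$$
\big\langle u(1-u)g_u+v(1-v)g_v+\big[1-2u+w\{b(1-u-v)-c\}\big]g\big\rangle=0. \tag{10}
$$

Let $f(b)={}_1F_1(-\alpha;c;b)$. It satisfies $\mathcal Kf=0$, where $\mathcal K=b\,\partial_b^2+(c-b)\partial_b+\alpha$. Put $R=\langle1\rangle$ and $N=-b\langle v\rangle$. Using $\mathcal K(f')=f'-f''$ and eliminating $f''$, we find
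$$
\mathcal K(bRf'+Nf)=bE_1f'+E_2f,
$$
where
$$
\begin{aligned}
E_1&=bR''+(2+b-c)R'+R+2N'\\
&=\big\langle1-2u+w\{b(1-u-v)-c\}\big\rangle,\\
E_2&=bN''+(c-b)N'-\alpha(R+2bR')\\
&=-\big\langle v\{2bw+b^2w^2+(c-b)(1+bw)\}+\alpha(1+2bw)\big\rangle .
\end{aligned}
$$
By (10) with $g=1$, we have $E_1=0$. The integrand of $E_2$ equals that of (9) with $g=1+2bw$, minus $b$ times that of (10) with $g=v$. Hence $E_2=-1$.

Differentiating $\mathcal Kf=0$ in $\alpha$ shows that also $\mathcal K(\partial_\alpha f)=-f$. Every entire solution of the homogeneous equation is a multiple of $f$. Thus $\partial_\alpha f=bRf'$ at each zero of $f$. As $b_\alpha(c)$ is simple and is the only zero in $(0,c)$, the implicit function theorem yields
$$
-\partial_\alpha\log b_\alpha(c)=\langle1\rangle\big|_{b=b_\alpha(c)}. \tag{11}
$$

The right side of (11) has a probabilistic meaning. By (7), at $b=b_\alpha(c)$,
$$
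e^{b(v-u)}\Big(\frac{1-v}{1-u}\Big)^c=E\exp\big[-c\{d(v)-d(u)+S_{v-u}\}\big].
$$
Draw $(u,v)$ from (8), independently of the subordinator $S$, and put
$$
J_\alpha=d(v)-d(u)+S_{v-u}.
$$
This variable is positive and unbounded, and its law does not depend on $c$. The right side of (11) is $\alpha^{-1}Ee^{-cJ_\alpha}$. Therefore (1) gives
$$
\frac{\mathcal L_\beta(c)}{\mathcal L_\alpha(c)}=\exp\Big\{\int_\alpha^\beta\big(Ee^{-cJ_a}-1\big)\frac{da}{a}\Big\}. \tag{12}
$$
This extends to $\alpha=1$ and $\beta=2$. Indeed, at either end point $f$ has exactly one zero in $[0,c]$, so $b_\alpha(c)$ is continuous on $[1,2]$.

The right side of (12) is the Laplace transform of a compound Poisson law with positive jumps and total rate $\log(\beta/\alpha)$. This proves the next result.

**Theorem 2.** *For $1\le\alpha<\beta\le2$, we have $T_\beta\overset{d}{=}T_\alpha+V$, where $V\ge0$ is unbounded and independent of $T_\alpha$, and $P(V=0)=\alpha/\beta$. In particular, for $\alpha<2$,*
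$$
P(T_\alpha>q)<\tfrac12P(\chi_1^2>q)\qquad\text{for every }q\ge0 .
$$

Three consequences are used below. Comparison with $T_1$ gives $P(T_\alpha>0)=\rho$, in agreement with Battey et al. (2024). Comparison with $T_2$ shows that $T_\alpha$ has no atom other than zero. Also, the total variation distance between $T_\alpha$ and $T_\beta$ is at most $|\alpha-\beta|$.

## 4 The log likelihood ratio test

Let $(Y_{i1},\dots,Y_{im})$, $i=1,\dots,n$, be a sample from the Poisson model with $\lambda=0$. All $\mu_j$ lie in a fixed compact interval $\mathcal I\subset(0,\infty)$. The statistician need not know $\mathcal I$: in $Q_n$, the likelihood $L$ is maximized over all nonnegative parameter values. For $s>0$, put
$$
W=\prod_{j=1}^m\frac{Y_j}{\mu_j},\qquad \Lambda(s)=\log EW^s,\qquad I(s)=s\Lambda'(s)-\Lambda(s).
$$
The function $I$ is increasing. Let $\alpha_n=2$ if $I(2)\le\log n$, let $\alpha_n=1$ if $I(1)\ge\log n$, and otherwise let $\alpha_n$ solve
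$$
I(\alpha_n)=\log n. \tag{13}
$$

**Theorem 3.** *As $n\to\infty$,*
$$
\sup_{m\ge2}\ \sup_{\mu\in\mathcal I^m}\ \sup_{q\ge0}\ \big|P(Q_n>q)-P(T_{\alpha_n}>q)\big|\to0 .
$$

The proof occupies the rest of this section. Take any sequence of dimensions and means. By passing to subsequences, we may assume that $\alpha_n\to\alpha$ and that $m/\log n$ converges in $[0,\infty]$. By the remarks after theorem 2, it is enough to show that
$$
Q_n\to T_\alpha\ \text{ in law},\qquad P(Q_n=0)\to P(T_\alpha=0). \tag{14}
$$

Below, $\delta$ and $C$ are positive constants that may change from line to line, and "with high probability" means with probability tending to one. Compactness of $\mathcal I$ and strict Jensen's inequality give
$$
\Lambda(1)=0,\qquad \delta m\le\Lambda'(1)=I(1)\le Cm,\qquad \delta m\le\Lambda''(s)\le Cm, \tag{15}
$$
the last for $s$ in any compact subset of $(0,\infty)$.

### 4.1 Large dimensions and localization

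Suppose that $m/\log n\to\infty$. Then $\alpha=1$ by (15). The probability that some observation has no zero coordinate is at most $ne^{-\delta m}\to0$. If every observation has a zero coordinate, then $L(\lambda,\nu)=e^{-n\lambda}L(0,\nu)$ for all $(\lambda,\nu)$, so $Q_n=0$. This proves (14) in this case.

From now on, $m\le C\log n$. Every maximizer of $L$ has the form $(\hat\lambda,\bar y_1-\hat\lambda,\dots,\bar y_m-\hat\lambda)$, where the $\bar y_j$ are the sample means (Karlis, 2003; Larsson, 2021). We claim that, with high probability,
$$
\hat\lambda\le\lambda_n=n^{-1/2}\log^2n. \tag{16}
$$

With high probability all $\bar y_j\le C$. The likelihood is $\exp\{-n(\lambda+\sum\nu_j)\}$ times a polynomial in $(\lambda,\nu)$ with nonnegative coefficients. Rounding every coordinate of a maximizer upwards to a multiple of $1/n$ therefore loses a factor of at most $e^{m+1}$. So if (16) fails, one of at most $(Cn)^{m+1}$ nonrandom points, with bounded coordinates and $\lambda>\lambda_n$, satisfies $L(\lambda,\nu)/L(0,\mu)\ge e^{-m-1}$.

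Let $P_1$ be the law of one observation at such a point, and let $h^2=\sum_y\{P_1(y)^{1/2}-P(y)^{1/2}\}^2$. By the Cauchy–Schwarz inequality,
$$
|E_1g-Eg|\le h\,(2E_1g^2+2Eg^2)^{1/2}.
$$
Take $g=Y_1$, $Y_2$ and $Y_1Y_2$. Since $Y_1$ and $Y_2$ have covariance $\lambda$ under $P_1$, we get $h\ge\delta\lambda_n$. Markov's inequality for the square root of the likelihood ratio now bounds the probability that such a point exists by
$$
(Cn)^{m+1}e^{(m+1)/2}\exp(-\delta\log^4n)\to0 .
$$
This proves (16).

Thus, with high probability, $Q_n=2\max_{0\le\lambda\le\lambda_n}l(\lambda)$, where
$$
l(\lambda)=\log\frac{L(\lambda,\bar y-\lambda)}{L(0,\bar y)}=\sum_{i=1}^n\log F_i(t)-nB. \tag{17}
$$
Here, with $y_{(u)}=y(y-1)\cdots(y-u+1)$,
$$
F_i(t)=\sum_{u\ge0}\frac{t^u}{u!}W_{iu},\qquad W_{iu}=\prod_j\frac{Y_{ij(u)}}{\mu_j^u},
$$
$$
t=\lambda\prod_j\frac{\mu_j}{\bar y_j-\lambda},\qquad B=\lambda+\sum_j\bar y_j\,d(\lambda/\bar y_j).
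$$
The variables $W_i=W_{i1}$ are independent copies of $W$. Moreover $EW_{iu}=1$ and $W_{iu}\le W_i^u$, so that $0\le\log F_i(t)\le tW_i$. Uniformly in $\lambda\le\lambda_n$,
$$
t=\lambda\{1+O_p(n^{-1/2}\log^3n)\},\qquad B=\lambda\{1+O_p(n^{-1/2}\log^3n)\}. \tag{18}
$$

### 4.2 Small dimensions

Suppose that $m/\log n\to0$. Then $\alpha=2$, and each fixed moment of $W$ is at most $e^{Cm}=n^{o(1)}$. Put $s_1=\sum\mu_j^{-1}$ and $\Delta=\sum(\bar y_j/\mu_j-1)$. Let $\epsilon$ denote terms that are $O_p(n^{-1+o(1)})$ uniformly in $\lambda\le\lambda_n$. Taylor expansion gives
$$
t=\lambda(1-\Delta+s_1\lambda+\epsilon),\qquad B=\lambda(1+s_1\lambda/2+\epsilon),
$$
$$
\log F_i(t)=tW_i-\tfrac12t^2(W_i^2-W_{i2})+O(t^3W_i^3).
$$
Hence (17) becomes
$$
n^{-1}l(\lambda)=\lambda(\bar W-1-\Delta+\epsilon)-\tfrac12\sigma^2\lambda^2,\qquad \sigma^2=\prod_j(1+\mu_j^{-1})-1-s_1 .
$$
Here $\sigma^2\ge\delta$, and $\sigma^2$ is the variance of $W-1-\sum(Y_j/\mu_j-1)$. By Lyapunov's theorem, $\zeta_n=\sqrt n(\bar W-1-\Delta)/\sigma$ is asymptotically standard normal. With $\tau=\lambda\sigma\sqrt n$ we have $l=\tau\{\zeta_n+o_p(1)\}-\tau^2/2$, uniformly for $\tau\le\sigma\log^2n$. This gives (14).

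### 4.3 Dimensions of order $\log n$

Let $m/\log n$ have a finite positive limit.

First suppose that $I(1)\ge(1+\delta)\log n$. By (15), for fixed $r<1$ close enough to $1$,
$$
E\bar W^r\le n^{1-r}e^{\Lambda(r)}\le\exp\big[(1-r)\{\log n-I(1)\}+Cm(1-r)^2\big]\to0 .
$$
By (17) and (18), with high probability $l(\lambda)\le n(t\bar W-\lambda)<0$ for all $0<\lambda\le\lambda_n$. So (14) holds, with $\alpha=1$.

Otherwise we may assume that $\limsup I(1)/\log n\le1$. The contribution of coordinate $j$ to $I(s)$ is the relative entropy of the Poisson law tilted by $y^s$ with respect to the untilted law. It tends to infinity with $s$, uniformly on $\mathcal I$, because the tilted law escapes to infinity. Together with (15), this shows that $I(s_n)=\log n$ has a root for large $n$. Along a subsequence, $s_n\to s\in[1,\infty)$, and then $\alpha=\min(s,2)$.

*The tail of $W$.* Define
$$
a_n=e^{\Lambda'(s_n)}\big\{s_n\sqrt{2\pi\Lambda''(s_n)}\big\}^{-1/s_n}. \tag{19}
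$$
We claim that, for all $x>0$,
$$
nP(W>a_nx)\to x^{-s},\qquad nP(W>a_nx)\le Cx^{-s_n}. \tag{20}
$$

We follow Bahadur and Ranga Rao (1960). Under $d\tilde P=W^{s_n}e^{-\Lambda(s_n)}dP$, the variable $D=\log W-\Lambda'(s_n)$ is a sum of $m$ independent centred terms with bounded third absolute moments. Its variance is $\Lambda''(s_n)$. Since $I(s_n)=\log n$,
$$
nP(D>y)=\tilde E(e^{-s_nD};D>y). \tag{21}
$$
Each $Y_j$ takes the values $1,2,3$ with $\tilde P$-probabilities bounded below, and $\log3/\log2$ is irrational. Therefore $|\tilde Ee^{i\omega D}|\le e^{-\delta m\omega^2}$ on any bounded range of $\omega$, with $\delta$ depending on the range.

Let $g$ be continuous and integrable, with compactly supported Fourier transform. By Fourier inversion, the central limit theorem and dominated convergence,
$$
\sqrt{2\pi\Lambda''(s_n)}\;\tilde Eg(D-y)
$$
is bounded uniformly in $y$, and tends to $\int g$ when $y=o(\sqrt m)$. The standard approximation argument for local limit theorems (Breiman, 1968, chapter 10) extends both statements to indicators of bounded intervals. Summing over short intervals extends them to $g(z)=e^{-s_nz}1\{z>0\}$, with limit $1/s$. Taking $y=\log(a_nx)-\Lambda'(s_n)$ in (21) proves (20).

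*The scale.* Put $A_n=a_n$ if $s<2$, and $A_n^2=nE(W^2;W\le a_n)$ if $s\ge2$. In both cases,
$$
A_n\ge n^{1/2+\delta}. \tag{22}
$$
For $s<2$, this follows from (15) and the identity $2\Lambda'(s_n)-\log n=(2-s_n)\Lambda'(s_n)+\Lambda(s_n)$. For $s\ge2$, note that under the law $W\,dP$, the variable $\log W$ has mean $\Lambda'(1)$ and variance $O(m)$. Since $\log a_n\ge\Lambda'(1)+\delta m$, Chebyshev's inequality gives $A_n^2\ge\frac12ne^{\Lambda'(1)/2}$ for large $n$.

*Reduction of the likelihood.* By the Poisson tail bound, $\max_i\sum_jY_{ij}\le Cm$ with high probability. On this event, every observation with $W_i>0$ satisfies
$$
\prod_j(1-1/Y_{ij})\le\exp\Big(-m^2\Big/\sum_jY_{ij}\Big)\le\eta_n,
$$
where $\eta_n=e^{-m/C}\to0$. Thus $W_{iu}\le W_i^u\eta_n^{u-1}$ for $u\ge1$. With $x=tW_i$, it follows that $1+x\le F_i(t)\le1+xe^{\eta_nx}$, and so
$$
0\le\log F_i(t)-\log(1+x)\le2\eta_n\min(x,x^2)\le8\eta_nk(x). \tag{23}
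$$
Now put
$$
\tau=A_nt,\qquad \zeta_n=\sum_i\frac{W_i-1}{A_n},\qquad K_n(\tau)=\sum_ik\Big(\frac{\tau W_i}{A_n}\Big).
$$
By (18) and (22), $n(t-B)=\tau\,o_p(1)$. Hence (17) and (23) give
$$
l(\lambda)=\tau\{\zeta_n+o_p(1)\}-\{1+o_p(1)\}K_n(\tau). \tag{24}
$$
Both error terms are uniform in $\lambda\le\lambda_n$. The corresponding range of $\tau$ is an interval starting at zero, whose length tends to infinity in probability.

*The case $s=1$.* By (20), the $W_i$ exceeding $a_n$ have sum $O_p(a_n)$, and $nE(W^2;W\le a_n)\le Ca_n^2$. Therefore
$$
\zeta_n=O_p(1)-nE(W/a_n;W>a_n).
$$
The subtracted term is at least $\int_1^\infty nP(W>a_nx)\,dx$, which tends to infinity by Fatou's lemma. By (24), $Q_n=0$ with high probability.

*The case $1<s<2$.* Fix $\eta>0$. By (20), the points $W_i/a_n$ above $\eta$ converge to the Poisson points of section 2 above $\eta$, and the expectation of their sum converges as well. The remaining points contribute a variance to $\zeta_n$, and a mean to $K_n(\tau)$, of order $\eta^{2-s}$ in the limit. Letting $\eta\downarrow0$, we find that $(\zeta_n,K_n)$ converges to $(\zeta,K)$ of (2) in finite dimensional distributions.

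*The case $s\ge2$.* By (20) and Fatou's lemma, $A_n/a_n\to\infty$, while $nE(W;W>a_n)=O(a_n)$. The $W_i$ above $a_n$ are thus negligible. The truncated variables $W_i1\{W_i\le a_n\}/A_n$ are uniformly small. Their second moments sum to one, and their squared means sum to at most $n/A_n^2\to0$. Hence $\zeta_n$ converges to a standard normal $\zeta$, and $K_n(\tau)\to K(\tau)=\tau^2/2$ in probability.

In the last two cases the convergence is locally uniform, since $K_n$ is monotone and $K$ is continuous. By (24), $l$ lies between the two concave functions $\tau(\zeta_n\pm e_n)-(1\mp e_n)K_n(\tau)$, for some $e_n=o_p(1)$. Both converge to $\tau\zeta-K(\tau)$, which tends to $-\infty$. By concavity their maxima converge too, so $Q_n\to T_\alpha$ in law.

Finally, outside an event of vanishing probability, $Q_n=0$ if $\zeta_n<-e_n$ and $Q_n>0$ if $\zeta_n>e_n$. Since $\zeta$ has a continuous law, (14) follows. This completes the proof of theorem 3. ∎

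## 5 Critical values and Bartlett correction

Let $\chi_1^2(p)$ denote the upper $p$ point of $\chi_1^2$. The classical test at level $p<1/2$ rejects when $Q_n>\chi_1^2(2p)$.

**Corollary 4.** *For $0<p<1/2$,*
$$
\lim_{n\to\infty}\ \sup_{m\ge2}\ \sup_{\mu\in\mathcal I^m}P\{Q_n>\chi_1^2(2p)\}=p .
$$
*Along a sequence of null models, the size tends to $p$ if and only if $\limsup I(2)/\log n\le1$. It tends to zero if and only if $\liminf I(1)/\log n\ge1$.*

*Proof.* By theorem 2, $P\{T_\alpha>\chi_1^2(2p)\}$ increases continuously and strictly from $0$ to $p$ as $\alpha$ goes from $1$ to $2$. By (15), the two conditions are equivalent to $\alpha_n\to2$ and $\alpha_n\to1$, respectively. Now apply theorem 3. ∎

Suppose that $\alpha_n\to\alpha\in(1,2)$. Rescaling the statistic cannot change its atom at zero, so a Bartlett correction has to aim at the law given a positive estimate. By theorems 1 and 2,
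$$
E(T_\alpha\mid T_\alpha>0)=1,\qquad E(T_\alpha^2\mid T_\alpha>0)=\tfrac23(5-\rho)>3 .
$$
The conditional mean already equals that of $\chi_1^2$, for every $\alpha$, but the second moment does not. Hence no factor turns the conditional limit into $\chi_1^2$.

One might instead replace $1/2$ by $\pi_n=P(Q_n>0)$ and use the critical value $\chi_1^2(p/\pi_n)$, as Larsson (2021) does in combination with his factor. By theorems 1 and 3, the limiting size of this test is
$$
P\{T_\alpha>\chi_1^2(p/\rho)\}\sim\frac{p}{\sqrt{2\rho}}\qquad\text{as }p\downarrow0 .
$$
Since $\rho<1/2$, the reweighted test is liberal at small levels, by a factor that is unbounded as $\alpha\downarrow1$.

A correct calibration is obtained from $G_\alpha(q)=P(T_\alpha\ge q)$. Compute $\hat\alpha$ in the same way as $\alpha_n$, with $\bar y_j$ in place of $\mu_j$, omitting any coordinate with $\bar y_j=0$.

**Corollary 5.** *For $0<p<1$, uniformly in $m\ge2$ and $\mu\in\mathcal I^m$,*
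$$
P\{G_{\hat\alpha}(Q_n)\le p\}=\min(p,\,1-1/\alpha_n)+o(1).
$$

*Proof.* If $m\le C\log n$, the estimate of $I$ has error $o_p(m)$ uniformly on $[1,2]$, and $I'\ge\delta m$ there. Thus $\hat\alpha-\alpha_n=o_p(1)$. If $m>C\log n$ with $C$ large, then $\hat\alpha=\alpha_n=1$ with high probability. This is because all coordinates contribute nonnegative terms to $I(1)$, and the first $\lceil C\log n\rceil$ of them suffice.

Since $|G_\alpha-G_\beta|\le|\alpha-\beta|$, we may replace $\hat\alpha$ by $\alpha_n$. The claim follows from theorem 3 and the identity $P\{G_\alpha(T_\alpha)\le p\}=\min(p,\rho)$. ∎

Although the classical test is conservative in the window, it still detects dependence at the best possible rate.

**Corollary 6.** *Let $\alpha_n\to\alpha\in(1,2)$, and let $\kappa=-\Psi(-\frac12,0)>0$. Consider the alternative $\lambda=h/a_n$, with $h>0$ fixed and $a_n$ as in (19).*

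*(a) For any test, even one that uses $\mu$ and $h$, power minus size is at most $(1-e^{-2\kappa h^\alpha})^{1/2}+o(1)$.*

*(b) The test that rejects when $Q_n>q$ has power at least $1-e^{q/4-\kappa h^\alpha}-o(1)$.*

*Proof.* Put $U_n=\log\{L(h/a_n,\mu)/L(0,\mu)\}=\sum\log F_i(h/a_n)-nh/a_n$. Under the null hypothesis, (23) and (24) give $U_n\to\ell(h)$ in law and $Q_n\ge2U_n-o_p(1)$. Since $Ee^{\ell(h)}=e^{h^\alpha\Psi(-1,0)}=1$, the alternatives are contiguous by Le Cam's first lemma. So the last inequality holds under them as well.

The variables $e^{U_n/2}$ are bounded in $L^2$ under the null hypothesis. Hence the Hellinger affinity $Ee^{U_n/2}$ tends to $Ee^{\ell(h)/2}=e^{-\kappa h^\alpha}$. The total variation distance is at most $\{1-(Ee^{U_n/2})^2\}^{1/2}$, which gives (a). Under the alternative, the probability that $U_n\le x$ is $E(e^{U_n};U_n\le x)\le e^{x/2}Ee^{U_n/2}$, which gives (b). ∎

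## 6 Examples

**Unit means.** If all $\mu_j=1$, summing the Poisson series gives $I(1)\approx0.573\,m$ and $I(2)\approx0.928\,m$. Chernoff's limit thus holds up to $m\approx1.08\log n$, and the statistic degenerates from $m\approx1.74\log n$. For $20\le n\le140$, the range used by Larsson (2021), the first threshold lies between $3.2$ and $5.3$. Theorem 3 is asymptotic, but this suggests why an expansion around Chernoff's law was already unreliable in dimension three.

**Vanishing means.** The lower bound on the means in corollary 4 cannot be dropped. Let $m=2$ and $\mu_1=\mu_2=(10n)^{-1/2}$. With probability tending to $1-e^{-0.1}>0.095$, some observation has both coordinates positive. On this event, evaluating the likelihood at $(0.9/n,\bar y_1,\bar y_2)$ gives
$$
Q_n\ge2\log\Big(1+\frac{0.9}{n\bar y_1\bar y_2}\Big)-1.8=2\log10-1.8+o_p(1).
$$
Since $2\log10-1.8>2.80$ and $\chi_1^2(0.1)<2.71$, the nominal 5% test has limiting size above 9.5%. Thus skewness of the score does not by itself make the test conservative.

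**Two-component mixtures.** Consider testing $\vartheta=0$ in the family $(1-\vartheta)f_0+\vartheta f_1$, $0\le\vartheta\le1$, where the densities are known and $f_1$ is absolutely continuous with respect to $f_0$.

**Corollary 7.** *Suppose that, under $f_0$, the tail of $W=f_1/f_0$ is regularly varying with index $-\alpha$, where $1<\alpha<2$. Then the likelihood ratio statistic converges in law to $T_\alpha$ under the null hypothesis. In particular, Chernoff's critical values are asymptotically conservative at every level below $1/2$.*

*Proof.* Choose $a_n$ with $nP(W>a_n)\to1$. The first part of (20) holds with $s=\alpha$. Karamata's theorem supplies the truncated moment limits for which the second part was used. So $(\zeta_n,K_n)\to(\zeta,K)$ as in section 4.3.

With $\tau=a_n\vartheta/(1-\vartheta)$, the log likelihood ratio is exactly $\tau\zeta_n-K_n(\tau)+nk(\tau/a_n)$. Since $n/a_n^2\to0$, it converges locally uniformly to (2). It is concave in $\vartheta$, so its maximum converges as well. ∎

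For instance, if $N(0,1)$ is contaminated by $N(0,\sigma^2)$ with $\sigma^2>2$, the limit is given by (1) with $\alpha=\sigma^2/(\sigma^2-1)$.

## 7 Conclusion

For means in a compact range, we have found the asymptotic null distribution of the independence test in every dimension. It is governed by the single index in (13), and it departs from Chernoff's law when the dimension is only logarithmic in the sample size. The departure is a change of shape, which Bartlett correction cannot repair. It is always in the conservative direction, however, and the laws in (1) provide a correct calibration. The same laws describe the boundary test in two-component mixtures with tail index between one and two.

We have not obtained a rate of convergence in theorem 3. It would also be of interest to classify the limits when the means tend to zero or infinity. The second example shows that other laws must then appear.
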